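# The Limits of Variance Reduction for Non-Convex Minimax Optimization in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced descent ascent is a standard tool for federated nonconvex minimax problems. FedSGDA-M (Wu et al., NeurIPS 2023) brings the average squared primal gradient along its iterates below $\varepsilon^2$ with $O(\kappa^3N^{-1}\varepsilon^{-3})$ samples per client and $O(\kappa^2\varepsilon^{-2})$ communication rounds. We determine how far this guarantee can be improved at high accuracy, over all randomized algorithms and up to universal constants.

The optimal sample complexity is $\Theta(\kappa^2N^{-1}\varepsilon^{-3})$ for both nonconvex-PL and nonconvex-strongly-concave problems. The lower bound needs only a scalar dual variable, and a new algorithm with a ladder of primal snapshots attains it. If the dual iterates must also track the best response, the optimum rises to $\Theta(\kappa^{5/2}N^{-1}\varepsilon^{-3})$. For nonconvex-PL problems, the communication complexity $\kappa^2\varepsilon^{-2}$ cannot be improved by any number of local updates.

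## 1 Introduction

AUROC maximization, robust training and many other tasks lead to minimax problems whose data are spread over $N$ clients:
$$
\min_{x\in\mathbb R^{d_1}}\Big\{\Phi(x)=\max_{y\in\mathbb R^{d_2}}F(x,y)\Big\},\qquad F=\frac1N\sum_{i=1}^Nf_i,\qquad f_i(x,y)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x,y;\xi).\tag{1}
$$
Here $F$ is nonconvex in $x$. In $y$, it is either strongly concave (NC-SC) or satisfies the Polyak-Łojasiewicz condition (NC-PL), with condition number $\kappa$.

Wu, Sun, Hu, Zhang and Huang [1] proposed FedSGDA-M for these two classes. Their Theorem 3.12 bounds the *average of $\mathbb E\|\nabla\Phi\|^2$ over the whole run*. This says more than the existence of one good output. The models being trained are nearly stationary on average, which matters when clients also use those models.

Later methods depend less on $\kappa$, but they certify a weaker stationarity measure or a single post-processed point. The known sample lower bounds stop at $\kappa^{3/2}\varepsilon^{-3}$. This leaves the following question.

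> **What are the smallest sample and communication complexities with which any algorithm can give the guarantee of FedSGDA-M?**

We answer it for small $\varepsilon$, with no logarithmic gaps (Table 1). Our contributions are as follows.

1. **NC-SC setting.** Every algorithm needs $\Omega(\kappa^2N^{-1}\varepsilon^{-3})$ samples per client. This holds with identical clients, an exact dual initialization and a one-dimensional dual variable.
2. **NC-PL setting.** We propose FedSGDA-L, which attains this bound in $O(\kappa^2\varepsilon^{-2})$ rounds. It improves the sample complexity of [1] by a factor $\kappa$.
3. **Dual tracking.** The usual analysis, including that of [1], controls $\nabla\Phi$ by keeping $y$ near a best response. We prove that the optimal sample complexity under this additional requirement is $\Theta(\kappa^{5/2}N^{-1}\varepsilon^{-3})$. Reaching $\kappa^2$ therefore requires giving up dual tracking.
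4. **Communication.** NC-PL problems require $\Omega(\kappa^2\varepsilon^{-2})$ rounds, even with exact gradients and arbitrarily many local updates.

## 2 Related Works

### 2.1 Single-Machine Minimax

**NC-SC setting.** SREDA [2] and Acc-MDA [3] reach the $\varepsilon^{-3}$ rate by variance reduction, with cubic dependence on $\kappa$. VR-SPDE [6] attains $O(\kappa^{3/2}\varepsilon^{-3})$ for game and Moreau-envelope stationarity. Zhang, Wu and Yang [7] prove an $\Omega(\kappa^{3/2}\varepsilon^{-3})$ bound for the output of zero-respecting algorithms. This is the closest earlier lower bound.

**NC-PL setting.** Smoothed GDA [4, 5] finds one stationary point with $O(\kappa\varepsilon^{-2})$ exact gradients. Pan and Li [8] show that this is optimal for deterministic methods. Ha [9] studies the suboptimality of SGDA itself.

### 2.2 Distributed/Federated Minimax

Local SGDA and Local SGDA+ were introduced in [10] and analyzed further in [11]. FESS-GDA [12] uses $O(\kappa\varepsilon^{-2})$ rounds and $O(\kappa^2N^{-1}\varepsilon^{-4})$ samples per client. It obtains a stationary point of $\Phi$ by solving an auxiliary problem at the end of the run.

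**Table 1.** Complexities at high accuracy. Samples are summed over clients. Both lower bounds on rounds in the last two rows are for NC-PL.

| Guarantee | Reference | Samples | Rounds |
|---|---|---|---|
| One output point | [7] | $\Omega(\kappa^{3/2}\varepsilon^{-3})$ | |
| One output point | [12] | $O(\kappa^2\varepsilon^{-4})$ | $O(\kappa\varepsilon^{-2})$ |
| Average over the run | [1], as stated there | $O(\kappa^3\varepsilon^{-3})$ | $O(\kappa^2\varepsilon^{-2})$ |
| Average over the run | This paper | $\Theta(\kappa^2\varepsilon^{-3})$ | $\Theta(\kappa^2\varepsilon^{-2})$ |
| Average, with dual tracking | This paper | $\Theta(\kappa^{5/2}\varepsilon^{-3})$ | $\Theta(\kappa^2\varepsilon^{-2})$ |

**Relation to Existing Works.** The cumulative squared gradient is a form of local regret [13]. Our lower bounds use chains of hidden directions [14], Bernoulli hiding [15], quadratic lifting [7], PL chains of length $\kappa$ [16, 8], and an odd-even split among clients [17]. The new ingredients are a chain that can be advanced only at prescribed positions of a scalar clock, an estimation problem attached to each position, and an amortized bound on the cost of solving these problems.

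Our algorithm uses the smoothing and potential function of [4, 5] and a momentum estimator [18, 19]. Its ladder draws on nested variance reduction [20], multilevel Monte Carlo [21] and random refreshes [22]. Pairing a stale primal snapshot with the current dual variable comes from Local SGDA+ and FedSGDA+ [10, 1]. What is new is to move each snapshot to a point where $\nabla\Phi$ is small, with an accuracy matched to the number of samples drawn there.

## 3 Algorithms and Complexity Analysis

**Notation.** We write $u=(x,y)$ and $Y^*(x)=\arg\max_yF(x,y)$. Norms are Euclidean. The symbols $c,C,\lesssim,\asymp$ refer to positive universal constants.

**Assumption 3.1 (Variance and heterogeneity).** Sample gradients are unbiased, and for all $u$,
$$\mathbb E\|\nabla f_i(u;\xi)-\nabla f_i(u)\|^2\le\sigma^2,\qquad \frac1N\sum_i\|\nabla f_i(u)-\nabla F(u)\|^2\le\zeta^2 .$$

**Assumption 3.2 (Smoothness).** $\mathbb E\|\nabla f_i(u;\xi)-\nabla f_i(u';\xi)\|^2\le L^2\|u-u'\|^2$ for all $u,u'$.

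This condition is printed in [1] without the squares, but the proofs there use the squared form. Our lower bounds hold under either reading.

**Assumption 3.3 (PL condition and initial gap).** Each $Y^*(x)$ is nonempty, and $\|\nabla_yF\|^2\ge2\mu(\Phi-F)$ with $\kappa=L/\mu\ge1$. With $\Phi^*=\inf\Phi$, the initial point satisfies
$$[\Phi(x_0)-\Phi^*]+[\Phi(x_0)-F(x_0,y_0)]\le\Delta .$$

**Definition 3.4.** A *$(K,R)$-algorithm* runs for $R$ rounds. In each round, every client makes $K$ adaptive queries, and then all information may be exchanged. A query names a point and one of the client's samples, fresh or previously used, and returns the sample gradient. The algorithm may be randomized and is otherwise unrestricted.

Let $(x_t,y_t)$, $t\le T=NKR$, be the query points, and put $\Upsilon(x,y)^2=\|\nabla\Phi(x)\|^2+L^2\operatorname{dist}(y,Y^*(x))^2$. Define
$$\mathrm{Err}=\frac1T\sum_{t}\mathbb E\|\nabla\Phi(x_t)\|^2,\qquad \mathrm{Err}^+=\frac1T\sum_t\mathbb E\,\Upsilon(x_t,y_t)^2 .$$

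The theorem in [1] evaluates $\nabla\Phi$ at the mean of the clients' models. For synchronized clients this is $\mathrm{Err}$. In general, each of the two quantities is at most twice the other plus $O(\kappa^2L^2)$ times the mean squared consensus error, a term that the proof in [1] already bounds.

We take $\sigma,\Delta>0$. By *high accuracy* we mean that, for a large enough $C$,
$$\frac\sigma\varepsilon\ge C\kappa^2\Lambda^2,\qquad\text{where }\Lambda=\max\Big\{\frac{L\Delta}{\sigma^2},\frac{\sigma^2}{L\Delta}\Big\}.\tag{2}$$

### 3.1 Nonconvex-Strongly-Concave (NC-SC) Problems

**Theorem 3.5.** Let $\kappa\ge C$ and assume (2). Consider the instances of Assumptions 3.1–3.3, in all dimensions, that have identical clients and are $\mu$-strongly concave in $y$.

(a) If a $(K,R)$-algorithm has $\mathrm{Err}\le\varepsilon^2$ on all such instances with $d_2=1$ and $y_0\in Y^*(x_0)$, then
$$NKR\ge c\,\kappa^2L\Delta\sigma\,\varepsilon^{-3}.$$

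(b) If it has $\mathrm{Err}^+\le\varepsilon^2$ on all such instances, with $d_2$ and $y_0$ unrestricted, then
$$NKR\ge c\,\kappa^{5/2}L\Delta\sigma\,\varepsilon^{-3}.$$

In the instance for (a), every query implicitly guesses an unknown mean and pays $\kappa^2$ times its squared error. To reach a stationary point, the algorithm must dwell near about $L\Delta/(\sigma\varepsilon)$ independent means. Each costs about $\kappa^2\sigma^2$ on average. The proof is in Appendix B.

### 3.2 Nonconvex-PL (NC-PL) Problems

Theorem 3.5 also applies to this larger class. We add a lower bound on communication, proved in Appendix C.

**Theorem 3.6.** Let $N\ge2$ and $\kappa\ge C$. For every $(K,R)$-algorithm, there is an instance of Assumptions 3.1–3.3 with exact gradients and $d_1=1$ on which
$$\mathrm{Err}\ge c\,\min\{L\Delta,\zeta^2\}\,\min\{\kappa,\kappa^2/R\}.$$

We now describe the matching algorithm. Divide the objective by $L$, so that $L=1$, and round $\kappa$ up to $4^M$ with $M\ge1$. Let $K$ be even and $q=NK/2$.

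In each round, every client evaluates $K/2$ fresh samples at two points chosen by the server. Let $\mathsf D(u,u')$ be the resulting average gradient difference. Let $\mathsf B(u)$ be the average gradient when both points equal $u$. These estimates are unbiased for $\nabla F(u)-\nabla F(u')$ and $\nabla F(u)$, with variances at most $\|u-u'\|^2/q$ and $\sigma^2/q$.

Given a fresh unbiased estimate $h_t$ of $\nabla F(u_t)$, the server updates
$$g_t=(1-\alpha)\big(g_{t-1}+\mathsf D(u_t,u_{t-1})\big)+\alpha h_t.\tag{3}$$
With $g=(g^x,g^y)$ and a small universal constant $\eta$, it takes one of three steps.

- *Plain:* $x^+=x-\frac{\eta}{4\kappa^2}g^x$ and $y^+=y+\eta g^y$.
- *Smoothed:* $x^+=x-\eta(g^x+2(x-z))$, $\;y^+=y+\frac\eta4g^y$ and $z^+=z+\frac{\eta}{128\kappa}(x-z)$.
- *Frozen:* the smoothed step with $z^+=z$.

The routine $\mathrm{Polish}(u,z,g)$ starts at $u$ with estimate $g$ and takes $\kappa^2$ frozen steps, using (3) with $\alpha=0$. It returns a uniformly random iterate. Whenever we draw a random iterate from $I$ steps, its index lies in $\{0,\dots,I-1\}$.

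The server also keeps snapshots $\tilde x_t^0,\dots,\tilde x_t^{M-1}$ and sets $\tilde x_t^M=x_t$. The routine $\mathrm{Ladder}_t(b)$ estimates
$$\nabla F(x_t,y_t)=\nabla F(\tilde x_t^0,y_t)+\sum_{\ell=1}^M\big[\nabla F(\tilde x_t^\ell,y_t)-\nabla F(\tilde x_t^{\ell-1},y_t)\big]$$
by averaging $\lceil8^{-\ell}b\rceil$ fresh rounds for term $\ell=0,\dots,M$. Most samples are thus drawn at the low levels. These levels are refreshed rarely and polished accurately.

> **Algorithm 1: FedSGDA-L** (stopped after $R$ rounds)
>
> 1. **Warm-up.** Take $\kappa^2q$ plain steps with $g_0=\mathsf B(u_0)$, $h_t=\mathsf B(u_t)$ and $\alpha=1/(\kappa\sqrt q)$. Rename a uniformly random iterate $u_0$. Set $z_0$ and all snapshots to $x_0$.
> 2. **For** $t=0,1,\dots$
>    - If $t=0$, set $g_0=\mathrm{Ladder}_0(\kappa q)$. Otherwise use (3) with $\alpha=1/q$ and $h_t=\mathrm{Ladder}_t(\kappa)$.
>    - For each $\ell<M$, independently with probability $p_\ell=3^\ell/(\kappa q)$, let $\tilde x_{t+1}^\ell$ be the primal part of $\mathrm{Polish}(u_t,z_t,\mathrm{Ladder}_t(4^{-\ell}\kappa^2q))$. Otherwise keep the snapshot.
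>    - Take a smoothed step with $g_t$.

**Theorem 3.7.** Suppose Assumptions 3.1–3.3 hold, with any $\zeta$, and $q\ge C\kappa^2\max\{1,\sigma^4/(L\Delta)^2\}$. For every $R$:

(a) FedSGDA-L has $\mathrm{Err}\lesssim \kappa^2L\Delta/R+\sigma^2/q^2$.

(b) A variant without snapshots has $\mathrm{Err}^+\lesssim \kappa^2L\Delta/R+\kappa\sigma^2/q^2$.

The variant and both proofs are in Appendix D.

**Corollary 3.8.** Let $\kappa\ge C$ and $N\le\sigma/\varepsilon$, and assume (2). On both NC-SC and NC-PL problems, the optimal number of queries per client is
$$\Theta\Big(\frac{\kappa^2L\Delta\sigma}{N\varepsilon^3}\Big)\ \text{ for }\mathrm{Err}\le\varepsilon^2,\qquad \Theta\Big(\frac{\kappa^{5/2}L\Delta\sigma}{N\varepsilon^3}\Big)\ \text{ for }\mathrm{Err}^+\le\varepsilon^2 .$$
Each is attained in $O(\kappa^2L\Delta\varepsilon^{-2})$ rounds. This number of rounds is optimal for NC-PL when $N\ge2$ and $\zeta^2\ge L\Delta$.

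*Proof.* In Theorem 3.7, take $R\asymp\kappa^2L\Delta/\varepsilon^2$. Take $q$ to be a multiple of $N$ of order $\sigma/\varepsilon$ in (a) and $\sqrt\kappa\,\sigma/\varepsilon$ in (b). The lower bounds are Theorems 3.5 and 3.6, since (2) implies $\varepsilon^2<c\kappa L\Delta$. ∎

**Remark 3.9 (Complexity).** The stated sample complexity of FedSGDA-M can be improved by exactly one factor of $\kappa$, and by exactly $\sqrt\kappa$ if dual tracking is required. Its stated communication complexity cannot be improved on NC-PL problems. Our upper bounds do not rely on the analysis in [1].

**Limitation.** The lower bounds use high dimension and charge every query, so they do not apply to an algorithm judged only on its final output. Theorem 3.6 comes from the first $\Theta(\kappa)$ rounds and uses rounds of equal length, as in FedSGDA-M. We do not determine the number of rounds for NC-SC or the complexity outside (2), and we do not treat nonconvex-concave problems.

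## 4 Conclusion

We determined the optimal form of the FedSGDA-M guarantee at high accuracy. Keeping the primal iterates stationary on average costs $\kappa^2\varepsilon^{-3}$ samples in total. Keeping the dual iterates accurate as well costs $\kappa^{5/2}\varepsilon^{-3}$. Both rates admit linear speedup, and under the PL condition both require $\kappa^2\varepsilon^{-2}$ rounds.

## Appendix A. Preliminary Results

**Lemma A.1** ([23, Theorem 2], [24, Lemma A.5]). If $F$ is $L$-smooth and satisfies the PL condition of Assumption 3.3, then $\operatorname{dist}(y,Y^*(x))\le\|\nabla_yF(x,y)\|/\mu$. Moreover, $\Phi$ is $2\kappa L$-smooth, and $\nabla\Phi(x)=\nabla_xF(x,y^*)$ for $y^*\in Y^*(x)$. Consequently,
$$\|\nabla\Phi-\nabla_xF\|\le\kappa\|\nabla_yF\|,\qquad \Upsilon^2\le2\|\nabla_xF\|^2+3\kappa^2\|\nabla_yF\|^2.\tag{4}$$

Fix a nonincreasing $C^\infty$ function $\gamma:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. For $X\in\mathbb R^d$, let $\chi(X)=\frac12(\|X\|-2)_+^2$, which is $1$-smooth.

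**Lemma A.2.** Let $\|v\|=1$ and $r=\|X-v\|>0$. In the direction $(X-v)/r$, the derivative of $-\gamma(r)$ is nonnegative. For $b\ge0$, the derivative of $\chi(X)-be^{-r^2}$ is at least
$$\tfrac13(\|X\|-2)_++2bre^{-r^2}.$$
If $b>0$ and $r\ge\frac14$, this is bounded below by a positive constant depending only on $b$.

*Proof.* For $\|X\|\ge2$, the cosine between $X$ and $X-v$ is at least $(\|X\|-1)/(\|X\|+1)\ge\frac13$. For the last claim, use the second term when $r\le4$ and the first when $r>4$. ∎

We hide vectors by drawing them uniformly from the standard basis of $\mathbb R^d$. Any point is within distance $\frac12$ of at most one basis vector. A point independent of the hidden vector is therefore that close to it with probability at most $1/d$.

## Appendix B. Sample Lower Bounds in the NC-SC Setting

### B.1 Important Conclusions

Fix two $C^\infty$ functions $\phi,\psi:\mathbb R\to[0,1]$. The function $\phi$ vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\phi(a-j)=1$. The function $\psi$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

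Let $v_1,\dots,v_n$ be standard basis vectors of $\mathbb R^d$. Write $\omega=(a,X_1,\dots,X_n)$, with a scalar *clock* $a$ and $X_j\in\mathbb R^d$. Put $\gamma_j=\gamma(\|X_j-v_j\|)$ for $1\le j\le n$, with $\gamma_j=1$ for $j\le0$ and $\gamma_j=0$ for $j>n$. Define
$$
H(\omega)=\int_0^a\Big(1-2\sum_{j\in\mathbb Z}\gamma_j\phi(t-j)\Big)dt+\sum_{j=1}^n\chi(X_j)-\lambda\sum_{j=1}^nB_j,
$$
$$
B_j=\psi(a-j)(\gamma_{j-1}+\gamma_{j+1})e^{-\|X_j-v_j\|^2}.
$$
At most four $B_j$ are active at any point. We fix a universal $\lambda\in(0,\frac18]$ with $|\lambda\,\partial_a\sum_jB_j|\le\frac14$.

**Lemma B.1.** The function $H$ is $C$-smooth, $\|\nabla H(0)\|\le C$, and $H(0)-\inf H\le3n$. There is a universal $c_0>0$ such that $\|\nabla H\|\ge c_0$ wherever $\gamma_n=0$.

*Proof.* For $j\ge1$, the integral $\int_0^a\phi(t-j)dt$ lies in $[0,1]$. Wherever it exists, the Hessian of $H$ is thus a bounded block-diagonal matrix plus a bounded number of bounded blocks. This gives smoothness. At the origin, only the $a$ and $X_1$ components of the gradient can be nonzero.

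The integrand equals $-1$ for $t\le0$, equals $1$ for $t\ge n+1$, and is at least $-1$ everywhere. Hence $H\ge-(n+1)-8\lambda$, while $H(0)\le0$.

Now suppose $\gamma_n=0$ and $|\partial_aH|<\frac14$, and let $k=\lfloor a\rfloor$. The convex combination $\gamma_k\phi(a-k)+\gamma_{k+1}\phi(a-k-1)$ then lies in $(\frac14,\frac34)$, which forces $0\le k<n$.

Let $j\in\{k,k+1\}$ index the smaller of the two gates. Then $\gamma_j<1$, so $j\ge1$ and $\|X_j-v_j\|>\frac14$. The other gate exceeds $\frac14$, and $\psi(a-j)=1$. Since $H$ is nonincreasing in $\gamma_j$, Lemma A.2 with $b\ge\lambda/4$ gives $\|\nabla_{X_j}H\|\ge c$. ∎

The next lemma is the amortization step. An algorithm can cheapen one clock position by sampling heavily at a neighbor, but it cannot do so at most positions without paying elsewhere.

**Lemma B.2.** Let $m\ge1$, $n\ge4$, $a_1,\dots,a_T\in\mathbb R$, and $N_t=\#\{s<t:|a_s-a_t|<2\}$. Suppose that for at least $n/2$ indices $j\in[n]$, more than $m/8$ terms lie in $(j-2,j+2)$. Then
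$$\sum_{t:\,1\le a_t\le n}\frac1{m+N_t}\ge\frac1{42}\Big(\frac n{28}-2-2\log_2T\Big).$$

*Proof.* Cut the line at $4,8,\dots,4\lfloor n/4\rfloor$ into consecutively numbered half-open cells. All but the two end cells lie in $[1,n]$. Let $m_0=\lceil m/16\rceil$. Each interval $(j-2,j+2)$ meets at most two cells, and each cell meets at most seven of these intervals. So at least $n/14$ cells eventually contain at least $m_0$ terms.

Insert the terms in order. A cell is *promoted to level $\ell\ge0$* when its count reaches $2^\ell m_0$. Call the promotion *free* if a neighboring cell already has level at least $\ell+1$, and *paid* otherwise.

Let $\mathcal U\subset\mathbb Z$ be the union of the integer intervals $[k-\ell_k,k+\ell_k]$ over all promoted cells $k$, where $\ell_k$ is the current level. A free promotion leaves $\mathcal U$ unchanged, and a paid one adds at most two points. At the end $|\mathcal U|\ge n/14$, so at least $n/28$ promotions are paid. At most $2+2\log_2T$ of them occur in the end cells.

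Consider a paid promotion to level $\ell$ in another cell. Take the terms of this cell whose arrival numbers lie in $(2^{\ell-1}m_0,2^\ell m_0]$. There are at least $2^{\ell-1}m_0$ of them, and each satisfies
$$m+N_t\le16m_0+2^\ell m_0+2\cdot2^{\ell+1}m_0\le21\cdot2^\ell m_0 .$$
Together they contribute at least $1/42$. Different promotions use disjoint terms. ∎

We now add noise. Let $0<\rho<1$, $m=\rho^{-2}$, $d=\lceil100m^4\rceil$ and $\theta\in\mathbb R^n$. A sample $\xi$ consists of independent variables $\beta_j\sim\mathrm{Bernoulli}(\rho^2)$ and $G_j\sim\mathcal N(0,1)$, for $j\in[n]$. Define $H(\omega;\xi)$ by replacing $B_j$ with $\rho^{-2}\beta_jB_j$, and put
$$\vartheta(a;\xi)=\sum_{j=1}^n\phi(a-j)(\theta_j+G_j),\qquad\vartheta(a)=\mathbb E\,\vartheta(a;\xi).$$
Call $(v,\theta)$ *admissible* if $\|\theta\|_\infty\le\rho^{3/4}$. A *probe* names a point $\omega_t$, a real guess $\hat\theta_t$, and a fresh or old sample. It returns the values and gradients of $H(\cdot;\xi)$ and $\vartheta(\cdot;\xi)$ at that point.

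**Lemma B.3.** Let $m\ge C$, $m^{1/4}\le n\le m$ and $T\le m^3$. Suppose a randomized algorithm makes $T$ probes and, for every admissible pair, reaches a point with $\gamma_n>0$ with probability at least $15/16$. Then for some admissible pair,
$$\mathbb E\sum_{t}\min\{(\hat\theta_t-\vartheta(a_t))^2,\rho^2\}\ge cn .$$

*Proof.* Draw the $v_j$ uniformly and $\theta_j\sim\mathcal N(0,\rho^2)$, all independently. If necessary, extend the algorithm arbitrarily to inadmissible pairs. These have probability at most $2n\exp(-m^{1/4}/2)$.

*Step 1: the algorithm dwells at many clock positions.* Fix an admissible $\theta$. Consider an ideal oracle with a counter $k$, initially $0$. It answers as if $\gamma_j\equiv0$ for all $j>k$. It then increments $k$ if $k<n$, $|a_t-(k+1)|<2$, and the sample has $\beta_{k+1}=1$.

An ideal answer does not involve $v_j$ or $\beta_j$ for $j\ge k+2$. It involves $v_{k+1}$ only if the counter is incremented. So the vectors beyond the counter remain independent of the past. With probability at least $1-nT/d\ge0.99$, no probe has $\|X_j-v_j\|\le\frac12$ for any $j>k$. On this event the real and ideal runs coincide, and reaching $\gamma_n>0$ requires the counter to reach $n$.

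Call $j$ *lucky* if the counter passes from $j-1$ to $j$ after at most $m/8$ probes with $|a_t-j|<2$, counted while it equals $j-1$. Each such probe inspects either a new coin $\beta_j$ or one already known to be zero. Hence $j$ is lucky with probability at most $\rho^2m/8=\frac18$. By Markov's inequality, at least $n/2$ indices are lucky with probability at most $\frac14$.

The hypothesis of Lemma B.2 therefore holds with probability at least $\frac{15}{16}-0.01-\frac14>\frac23$. After averaging over all $\theta$, it holds with probability at least $\frac12$.

*Step 2: each probe pays the posterior variance.* Condition on $v$, all coins $\beta$, and the algorithm's randomness. After each probe, reveal $\theta_j+G_j$ for the indices with $|a_t-j|<1$. These numbers determine the answer.

Given the past, the $\theta_j$ are independent Gaussians. The variance of $\theta_j$ is $1/(m+n_j)$, where $n_j$ counts its distinct observations. If $1\le a_t\le n$, then $\vartheta(a_t)$ is a convex combination of at most two $\theta_j$, each with $n_j\le N_t$. Its conditional variance is thus at least $s_t^2=1/(2(m+N_t))$.

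The Gaussian density bound gives $|\hat\theta_t-\vartheta(a_t)|\ge s_t/2$ with conditional probability at least $\frac12$. Since $s_t\le\rho$, the conditional expected loss is at least $1/(16(m+N_t))$.

*Step 3: conclusion.* Sum over $t$ and apply Step 1 and Lemma B.2. Since $n\ge m^{1/4}$ and $\log_2T\le3\log_2m$, the expected total loss is at least $cn$ for large $m$. Inadmissible pairs contribute at most $2nT\exp(-m^{1/4}/2)\le1$. The claim follows by averaging. ∎

### B.2 Proof of Theorem 3.5

Let $\pi(s)=s\psi(s)$. Take $0<\nu\le1$, an admissible pair, and $\rho$ with $\sqrt\rho\le c\nu$ for a small enough $c$. Define
$$Z(\omega,s;\xi)=\rho H(\omega;\xi)+\vartheta(a;\xi)\pi(s)-\nu s^2 .$$
The two instances, both started at the origin, are
$$
\begin{aligned}
\text{(a)}\quad&f=Z(\omega,s;\xi)-ws,&&x=(\omega,w),\quad y=s;\\
\text{(b)}\quad&f=Z(\omega,s;\xi)-\|\sqrt\nu\,\omega-x\|^2,&&y=(\omega,s).
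\end{aligned}
$$

**Regularity.** The random part of $f$ is a linear combination of the functions $B_j$ and $\phi(a-j)\pi(s)$. These have uniformly bounded gradients and Hessians, and at most six are active at any point. Their coefficients, $-\lambda\beta_j/\rho$ and $\theta_j+G_j$, have second moments at most $2$. Integrating the Hessians along segments shows that Assumptions 3.1 and 3.2 hold with $\sigma=L=C_1$, for a universal $C_1\ge1$.

The function $\rho H+\vartheta\pi$ has smoothness at most $C\rho^{3/4}\le\nu$. So in both instances, $F(x,\cdot)$ is $\nu$-strongly concave and $3\nu$-smooth.

**Instance (a).** We have $\Phi(x)\ge F(x,0)=\rho H(\omega)$. At the origin the maximizer is $s=0$, so the initial gap is at most $3\rho n$. If $s^*$ is the maximizer at $x$ and $e_a$ is the clock direction, then
$$\nabla\Phi=\big(\rho\nabla H+\vartheta'(a)\pi(s^*)e_a,\ -s^*\big),\qquad|\vartheta'(a)\pi(s^*)|\le|s^*|.$$
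On $[-1,1]$ we have $\partial_sF=\vartheta(a)-w-2\nu s$. Concavity gives $|s^*|\ge\min\{|\vartheta(a)-w|/(2\nu),1\}$. Therefore
$$\|\nabla\Phi\|\ge\frac{\min\{|w-\vartheta(a)|,\rho\}}{2\nu},\qquad\text{and}\qquad\|\nabla\Phi\|\ge\frac{c_0\rho}2\ \text{ if }\gamma_n=0.\tag{5}$$

**Instance (b).** Choosing $y=(x/\sqrt\nu,0)$ gives $\Phi(x)\ge\rho\inf H$. Also,
$$\Phi(0)-F(0,0)\le\frac{\rho^2\|\nabla H(0)\|^2}{2\nu}\le\rho .$$
So the initial gap is at most $5\rho n$.

Compute $\Upsilon$ with $L=1$ for now. Then $\|\nabla_yF\|\le3\nu\Upsilon$ and $\|\nabla_xF\|\le3\Upsilon$. The derivative $\partial_sF=\vartheta(a)\pi'(s)-2\nu s$ equals $\vartheta(a)-2\nu s$ for $|s|\le1$, and has magnitude at least $\nu\ge\rho$ otherwise. Next,
$$\rho\nabla H=\nabla_\omega F+\sqrt\nu\,\nabla_xF-\vartheta'(a)\pi(s)e_a .$$
Since $2\nu|s|\le|\partial_sF|+C\rho^{3/4}$ and $\sqrt\rho\le c\nu$, the last term has norm at most $C\rho^{3/4}|s|\le|\partial_sF|+c_0\rho/2$. Therefore
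$$\Upsilon\ge\frac{\min\{|2\nu s-\vartheta(a)|,\rho\}}{3\nu},\qquad\text{and}\qquad\Upsilon\ge\frac{c_0\rho}{18\sqrt\nu}\ \text{ if }\gamma_n=0.\tag{6}$$

**Scaling.** Give every client the function $\frac{\sigma^2}{C_1L}f(Lu/\sigma;\xi)$. With $C_2=72C_1/c_0$, set
$$\nu=\frac{C_1}\kappa,\qquad\rho=\begin{cases}C_2\,\varepsilon/\sigma&\text{in (a)},\\C_2\sqrt\nu\,\varepsilon/\sigma&\text{in (b)},\end{cases}\qquad n=\Big\lfloor\frac{L\Delta}{5\rho\sigma^2}\Big\rfloor .$$
Condition (2) ensures $\sqrt\rho\le c\nu$, $m\ge C$ and $m^{1/4}\le n\le m$. The scaled instance satisfies the assumptions with parameters $L,\mu,\sigma,\Delta$. The lower bounds in (5) and (6) hold for it after multiplication by $\sigma/C_1$.

If $T>m^3$, the theorem already follows from (2). Otherwise, order the algorithm's queries sequentially. Each can be simulated by one probe, with guess $w$ in (a) and $2\nu s$ in (b).

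Every query with $\gamma_n=0$ contributes at least $16\varepsilon^2$ to the relevant sum. By Markov's inequality, the algorithm reaches $\gamma_n>0$ with probability at least $15/16$. Lemma B.3 and the first inequalities in (5) and (6) now give
$$T\varepsilon^2\gtrsim\frac{\sigma^2n}{\nu^2}\gtrsim\frac{\kappa^2L\Delta}{\rho}.$$
Substituting the two values of $\rho$ proves (a) and (b). ∎

## Appendix C. Communication Lower Bound in the NC-PL Setting

### C.1 Important Conclusions

Let $n\ge8$ be a multiple of $4$. For $Y\in(\mathbb R^d)^n$ and standard basis vectors $v_j$, put $r_j=\|Y_j-v_j\|$, $\gamma_j=\gamma(r_j)$ and $\gamma_0=1$. Define
$$J(Y)=\sum_{j=1}^n\big[1-\gamma_{j-1}e^{-r_j^2}+\chi(Y_j)\big].$$
Fix $\lambda\in(0,\frac12]$ with $\lambda\sup|\gamma'|\le\frac12$. For a sign $\tau$, a scalar $x$ and $y=(Y,s)$, let
$$F_\tau(x,y)=xs-\frac{s^2}{2n}-J(Y)+\tau\lambda n\sin(s/n)\,\gamma\big(J(Y)/n\big).\tag{7}$$

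**Lemma C.1.** The function $F_\tau$ is $C$-smooth and $(c/n)$-PL in $y$. Its initial gap at the origin is at most $2n$. For every $x$, we have $\max_{\tau=\pm1}|\Phi_\tau'(x)|\ge\lambda n/2$.

*Proof.* The function $J$ is nonnegative, vanishes at $Y=v$, and is $C$-smooth because only adjacent blocks interact. Thus $\|\nabla J\|^2\le CJ$. The last term of (7) is supported on $J\le n/2$, where $\|\nabla J\|^2\le Cn$, so it is also $C$-smooth.

We next show that $J\le Cn\|\nabla J\|^2$. If all $r_j\le\frac14$, then $J\le\sum r_j^2\le\|\nabla J\|^2$. Otherwise, Lemma A.2 at the first index with $r_j>\frac14$ gives $\|\nabla J\|\ge c$. The same lemma at all indices gives $J\le n+\frac92\|\nabla J\|^2$, and the claim follows.

For fixed $(x,s)$, the derivative of $F_\tau$ with respect to $J$ lies in $[-\frac32,-\frac12]$. Its maximum over $Y$ is therefore
$$F^\circ(x,s)=xs-\frac{s^2}{2n}+\tau\lambda n\sin(s/n),$$
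which is $\frac1{2n}$-strongly concave in $s$. We have $F^\circ-F_\tau\le\frac32J$ and $|\partial_sF^\circ-\partial_sF_\tau|^2\le\lambda^2\mathbf 1[J\ge n/4]\le J/n$. Hence
$$\Phi_\tau-F_\tau\le n|\partial_sF^\circ|^2+\tfrac32J\le2n|\partial_sF_\tau|^2+\tfrac72J\le Cn\|\nabla_yF_\tau\|^2 .$$
The gap bound follows from $\Phi_\tau\ge0$, $\Phi_\tau(0)\le\lambda n$ and $F_\tau(0,0)\ge-n$.

Finally, $t_\tau=\Phi'_\tau(x)/n$ solves $x=t_\tau-\tau\lambda\cos t_\tau$. So $t_+-t_-=\lambda(\cos t_++\cos t_-)$. This is impossible if both $|t_\pm|<\lambda/2$. ∎

### C.2 Proof of Theorem 3.6

The term $-J$ in (7) contains the links $\gamma_{j-1}e^{-r_j^2}$. Give the odd links to $\lceil N/2\rceil$ clients and the even links to the others, with weights at most $3$ that preserve the average. All other terms are common to all clients. Each $f_i$ is $C$-smooth, and $\|\nabla f_i-\nabla F_\tau\|^2\le Cn$.

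Draw $\tau$ and the $v_j$ uniformly and independently, with $d=2nT$. In round $r\le n/4$, assign to each client the index $k\in\{r-1,r\}$ that has the parity of its links. An ideal oracle answers this client with $\gamma_j\equiv0$ for $j>k$ and without the last term of (7).

The client does not hold link $k+1$. By induction, its ideal queries and answers depend only on $v_1,\dots,v_k$ and the algorithm's randomness. So with probability at least $\frac12$, none of these queries has $r_j\le\frac12$ for any $j>k$.

On this event, $J\ge n-k-1>n/2$ at every such query. The real and ideal runs then agree for both signs. Neither the event nor the ideal run depends on $\tau$. By Lemma C.1, each query in the first $\min\{R,n/4\}$ rounds has
$$\mathbb E|\Phi_\tau'(x_t)|^2\ge\lambda^2n^2/16 .$$

Now replace $f_i(u)$ by $Lb^2f_i(u/b)/C$. Choose $n\asymp\kappa$ and $nL^2b^2\asymp\min\{L\Delta,\zeta^2\}$, with constants small enough that Assumptions 3.1–3.3 hold. Each of these queries then has expected cost at least $cL^2b^2n^2\asymp\kappa\min\{L\Delta,\zeta^2\}$. Averaging over the $R$ rounds and fixing a worst pair $(v,\tau)$ proves the theorem. ∎

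## Appendix D. FedSGDA-L in the NC-PL Setting

Throughout, $L=1$, $\kappa=4^M$, and $\delta=g-\nabla F(u)$ denotes the estimation error.

### D.1 Important Conclusions

Following [4, 5], define
$$G=F(x,y)+\|x-z\|^2,\qquad\Psi(y,z)=\min_xG,\qquad P(z)=\min_x\{\Phi(x)+\|x-z\|^2\}.$$
Both minimized functions are $1$-strongly convex. Call their minimizers $x'=x'(y,z)$ and $x^*=x^*(z)$. We use the following nonnegative potentials and residuals.

| Step | Potential $\Pi$ | Residual $\mathcal R$ |
|---|---|---|
| Plain | $U=2\Phi-F-\Phi^*$ | $E^0=\kappa^{-2}\lVert\nabla_xF\rVert^2+\lVert\nabla_yF\rVert^2$ |
| Frozen | $W=(G-\Psi)+(P-\Psi)$ | $A=\lVert\nabla_xG\rVert^2+\lVert\nabla_yF\rVert^2$ |
| Smoothed | $V=W+P-\Phi^*$ | $E=A+\lVert x-z\rVert^2/\kappa$ |

Strong convexity gives $\|x-x'\|\le\|\nabla_xG\|$ and $G-\Psi\le A/2$. Together with the PL condition, it also gives
$$\tfrac12\|x'-x^*\|^2+(P-\Psi)\le\Phi(x')-F(x',y)\le\tfrac\kappa2\|\nabla_yF(x',y)\|^2\le\kappa A.\tag{8}$$
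By (4) and (8),
$$W\le2\kappa A,\qquad\|x-x^*\|^2\lesssim\kappa A,\qquad\Upsilon^2\lesssim\kappa^2E^0,\qquad\Upsilon^2\lesssim\kappa^2A+\|x-z\|^2\le\kappa^2E.\tag{9}$$

**Lemma D.1.** For all small enough $\eta$, each of the three steps satisfies
$$\Pi^+\le\Pi-c\eta\mathcal R+C\eta\|\delta\|^2,\qquad\|u^+-u\|^2\le2\eta^2(\mathcal R+\|\delta\|^2),$$
with $c,C$ independent of $\eta$. A smoothed step also has $\|z^+-z\|^2\le\eta^2E/\kappa$.

*Proof.* The bounds on step lengths are immediate.

For a plain step, $\nabla_yU=-\nabla_yF$ and $\|\nabla_xU-\nabla_xF\|\le2\kappa\|\nabla_yF\|$. When $\delta=0$, the first-order change of $U$ is therefore at most
$$-\frac{\eta}{8\kappa^2}\|\nabla_xF\|^2+\frac\eta2\|\nabla_yF\|^2-\eta\|\nabla_yF\|^2\le-\frac\eta8E^0 .$$
The error $\delta$ adds at most $C\eta\sqrt{E^0}\|\delta\|$. The second-order remainder is at most $2\kappa\|x^+-x\|^2+\frac12\|u^+-u\|^2\le C\eta^2(E^0+\|\delta\|^2)$. Young's inequality finishes this case.

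For the other steps, $x'$ and $x^*$ are $C$-Lipschitz by strong convexity. So $V$ is $C$-smooth in $(x,y,z)$, with
$$\nabla_xV=\nabla_xG,\qquad\nabla_yV=\nabla_yF(x,y)-2\nabla_yF(x',y),\qquad\nabla_zV=2(z-x)+4(x'-x^*).$$
When $\delta=0$, the $(x,y)$ update has first-order change at most
$$\eta\big(-\|\nabla_xG\|^2-\tfrac14\|\nabla_yF\|^2+\tfrac12\|\nabla_xG\|\|\nabla_yF\|\big)\le-\eta A/8 .$$
By (8), the $z$ update contributes at most $-\eta\|x-z\|^2/(128\kappa)+\eta A/16$. The error adds at most $C\eta\sqrt A\|\delta\|$, and the remainder is at most $C\eta^2(\mathcal R+\|\delta\|^2)$. Young's inequality again applies. In a frozen step, $W$ and $V$ change by the same amount. ∎

**Lemma D.2.** Run $I$ steps of one type with (3). Let $v_t=\mathbb E\|h_t-\nabla F(u_t)\|^2$, and suppose $\tau=\min\{I,1/\alpha\}\le q$. For small enough $\eta$, and with $C$ independent of $\eta$,
$$\frac1\eta\max_{t\le I}\mathbb E\Pi_t+\sum_{t<I}\mathbb E\mathcal R_t\le C\Big(\frac{\mathbb E\Pi_0}\eta+\tau\,\mathbb E\|\delta_0\|^2+\alpha\sum_{1\le t<I}v_t\Big).$$

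*Proof.* The two new errors in (3) are conditionally independent and centered. Hence
$$\mathbb E\|\delta_t\|^2\le(1-\alpha)\mathbb E\|\delta_{t-1}\|^2+\mathbb E\|u_t-u_{t-1}\|^2/q+\alpha^2v_t .$$
Unroll this recursion, using $\sum_{s<I}(1-\alpha)^s\le\tau\le q$ and Lemma D.1:
$$\sum_{t<I}\mathbb E\|\delta_t\|^2\le\tau\,\mathbb E\|\delta_0\|^2+2\eta^2\sum_{t<I}\mathbb E(\mathcal R_t+\|\delta_t\|^2)+\alpha\sum_{1\le t<I}v_t .$$
Insert this in the telescoped descent inequality of Lemma D.1 and absorb the $\eta^2$ terms. ∎

From now on, $\lesssim$ may depend on $\eta$, which will be fixed as a universal constant.

**Lemma D.3.** Let $\hat u=\mathrm{Polish}(u,z,g)$, where $g$ has mean squared error at most $e^2$. Then, with $E$ evaluated at $(u,z)$,
$$\mathbb E\|\hat x-z\|^2\lesssim\kappa E+\kappa e^2,\qquad\mathbb E\,\Upsilon(\hat u)^2\lesssim\kappa E+\kappa^2e^2 .$$

*Proof.* Let $\hat A$ be the residual at $(\hat u,z)$. Lemma D.2 with $I=\kappa^2\le q$ and $W\le2\kappa A$ gives $\mathbb E\hat A\lesssim A/\kappa+e^2$. Passing through $x^*(z)$ and using (9),
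$$\|\hat x-z\|^2\lesssim\kappa\hat A+\kappa A+\|x-z\|^2=\kappa\hat A+\kappa E .$$
This proves the first bound. The second follows from the last inequality in (9). ∎

### D.2 Proof of Theorem 3.7

The *cost* of a round is the mean over its queries of $\|\nabla\Phi\|^2$ in (a), and of $\Upsilon^2$ in (b). The hypothesis on $q$ gives $\kappa\sigma^2/\sqrt q\le\Delta$.

**Warm-up.** Here $\tau=\kappa\sqrt q\le q$. The two noise terms in Lemma D.2 total at most $2\kappa\sigma^2/\sqrt q\le2\Delta$. So $\sum_t\mathbb EE_t^0\lesssim\Delta$, and the expected cost is $O(\kappa^2\Delta)$.

The selected point has $\mathbb EU\lesssim\Delta$ and $\mathbb EE^0\lesssim\Delta/(\kappa^2q)$. At $z=x$ we have $A\le\kappa^2E^0$ and $V\le2\kappa A+U$. The main loop therefore starts with
$$\mathbb EV_0\lesssim\Delta,\qquad\mathbb E\,\Upsilon(u_0)^2\lesssim\Delta/q.\tag{10}$$

**Part (a).** Every iteration uses at least $\kappa$ rounds, so it suffices to bound the cost of $I=\lceil R/\kappa\rceil$ iterations. Write $[X]=\sum_{t<I}\mathbb EX_t$. All such sums below are finite. Define
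$$D_t^\ell=\|\tilde x_t^\ell-z_t\|^2,\qquad\Gamma_t^\ell=\|\nabla\Phi(\tilde x_t^\ell)\|^2,\qquad S_t=\sigma^2+\sum_{\ell=1}^M8^\ell\|\tilde x_t^\ell-\tilde x_t^{\ell-1}\|^2 .$$
Given the past, $\mathrm{Ladder}_t(b)$ is unbiased, with
$$\text{variance}\le\frac{S_t}{bq},\qquad\text{cost}\le2\sum_{\ell=0}^M(8^{-\ell}b+1)\Gamma_t^\ell.\tag{11}$$
By Lemma D.3, a refresh at level $\ell$ returns a point that conditionally satisfies
$$\mathbb E\|\hat x-z_t\|^2\lesssim\kappa E_t+\frac{S_t}{q^2},\qquad\mathbb E\|\nabla\Phi(\hat x)\|^2\lesssim\kappa E_t+\frac{4^\ell S_t}{q^2}.\tag{12}$$

*Distances.* For $\ell<M$, Young's inequality gives
$$D_{t+1}^\ell\le(1+p_\ell/2)\|\tilde x_{t+1}^\ell-z_t\|^2+(3/p_\ell)\|z_{t+1}-z_t\|^2 .$$
Average over the refresh coin and sum over $t$, using $D_0^\ell=0$, (12) and Lemma D.1. This yields
$$[D^\ell]\le C_\eta\big(\kappa[E]+[S]/q^2\big)+6\eta^2\,9^{-\ell}\kappa q^2[E],$$
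where $C_\eta$ depends only on $\eta$. The same bound holds for $\ell=M$, since $D_t^M\le\kappa E_t$. As $8^M=\kappa^{3/2}$ and $\sum_\ell(8/9)^\ell<\infty$,
$$[S]\le I\sigma^2+C_\eta'\kappa^{3/2}\big(\kappa[E]+[S]/q^2\big)+C\eta^2\kappa q^2[E].\tag{13}$$

*Residuals.* The initial estimate has $q\,\mathbb E\|\delta_0\|^2\le\sigma^2/(\kappa q)\le\Delta$. Lemma D.2, (10) and (11) give
$$[E]\le C_\eta''\Delta+C\frac{[S]}{\kappa q^2}.\tag{14}$$
The constants $C$ in (13) and (14) do not depend on $\eta$. First fix $\eta$ small. Then take the constant in $q\ge C\kappa^2$ so large that the middle term of (13) is at most $\eta^2\kappa q^2[E]+[S]/2$. Solving the two inequalities gives
$$[E]\lesssim\mathcal B,\qquad[S]\lesssim\kappa q^2\mathcal B,\qquad\text{where }\mathcal B=\Delta+\frac{I\sigma^2}{\kappa q^2}.\tag{15}$$

*Snapshot gradients.* A snapshot survives each iteration with probability $1-p_\ell$. By (10), (12) and (15),
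$$[\Gamma^\ell]\lesssim\frac{\mathbb E\Gamma_0^\ell}{p_\ell}+\kappa[E]+\frac{4^\ell[S]}{q^2}\lesssim4^\ell\kappa\mathcal B .$$
The final bound also holds for $\ell=M$, by (9).

*Total cost.* There are four contributions after the warm-up.

- The initial ladder call costs $O(\kappa\Delta)$, by (10).
- The differences in (3) cost at most $[\Gamma^M]\lesssim\kappa^2\mathcal B$.
- In each iteration, the other ladder calls have expected total budget at most $\kappa+\kappa\sum_\ell(3/4)^\ell\le5\kappa$, and their expected number is at most $2$. The refresh coins are independent of the state. By (11), these calls cost $O\big(\sum_{\ell\le M}(8^{-\ell}\kappa+1)4^\ell\kappa\mathcal B\big)=O(\kappa^2\mathcal B)$.
- The rounds inside a call to Polish cost at most $\kappa^2\,\mathbb E\|\nabla\Phi(\hat x)\|^2$, because its output is a uniform iterate. By (12), their total cost is $O\big(\sum_{\ell<M}p_\ell\kappa^2\,4^\ell\kappa\mathcal B\big)=O(12^M\kappa^2\mathcal B/q)$. This is $O(\kappa^2\mathcal B)$, since $12^M\le\kappa^2\le q$.

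Since $\kappa I\le R+\kappa$, we conclude that
$$R\cdot\mathrm{Err}\lesssim\kappa^2\mathcal B\lesssim\kappa^2\Delta+R\sigma^2/q^2 .$$

**Part (b).** After the warm-up, the variant proceeds as follows.

1. Take $I=\lceil\Delta q^2/\sigma^2\rceil$ smoothed steps with $\alpha=1/q$ and $h_t=\mathsf B(u_t)$. Form $g_0$ by averaging $q$ copies of $\mathsf B(u_0)$.
2. Select a uniformly random iterate $(u,z)$. Form $g$ by averaging $\kappa q$ copies of $\mathsf B(u)$.
3. Compute $\hat u=\mathrm{Polish}(u,z,g)$ and query $\hat u$ in all remaining rounds.

Lemma D.2 gives $[E]\lesssim\Delta+\sigma^2/q+I\sigma^2/q^2\lesssim\Delta$. By (9) and (10), stage 1 costs $O(\kappa^2\Delta)$.

The selected iterate has $\mathbb EE\lesssim\sigma^2/q^2$. Stage 2 thus costs $O(\kappa^3\sigma^2/q)=O(\kappa^2\Delta)$.

Lemma D.3 with $e^2=\sigma^2/(\kappa q^2)$ gives $\mathbb E\,\Upsilon(\hat u)^2\lesssim\kappa\sigma^2/q^2$. Polishing costs $O(\kappa^3\sigma^2/q^2)=O(\kappa^2\Delta)$, and each later round costs $O(\kappa\sigma^2/q^2)$. Hence
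$$R\cdot\mathrm{Err}^+\lesssim\kappa^2\Delta+R\kappa\sigma^2/q^2 .$$
Restoring $L$ proves both parts. ∎
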